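\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{A Short Existence Proof for Generalized Nash Equilibrium Problems with Non-ordered Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
A player with non-ordered preferences has no objective function and is described only by the strategies that he prefers to his current one. Sultana and Valecha proved that a generalized Nash game between such players has an equilibrium under a coercivity criterion, even when the constraint maps are unbounded. Their proof passes through a quasi-variational inequality for a normal cone operator. In this work, we derive the same theorem directly from Brouwer's fixed point theorem. If there is no equilibrium, then near each point of a product of balls some player can take a short step towards a feasible or a preferred strategy, and an average of finitely many such steps is a continuous self-map without fixed points. The proof needs no normal cones, no selection theorem and no existence theorem for multi-valued maps.
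\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), both what a player wants and what he is allowed to do depend on the choices of his rivals. Let $\Lambda=\{1,\dots,N\}$ be the set of players, and write a strategy profile as $x=(x_{-i},x_i)$, where $x_i\in\R^{n_i}$ belongs to player $i$. In the classical model \cite{debreu}, this player has a feasible set $K_i(x)$ and an objective function $u_i$, so that the strategies he prefers to $x_i$ form the set
\begin{equation}\label{utility}
P_i(x)=\{y_i\,|\,u_i(x_{-i},y_i)>u_i(x_{-i},x_i)\}.
\end{equation}
Preferences that are incomplete or non-transitive cannot be written in the form (\ref{utility}). One then takes the maps $P_i$ themselves as the data of the game.

For compact strategy sets, the existence theory of such games goes back to Gale--Mas-Colell \cite{gale}, Shafer--Sonnenschein \cite{shafer} and Borglin--Keiding \cite{borglin}; see Zhou \cite{zhou} and He--Yannelis \cite{he} for later developments. Its usual tools are Kakutani's fixed point theorem together with Berge's maximum theorem or Michael's selection theorem. Unbounded constraint maps are commonly handled by a further layer of argument: one truncates the map, proves that the truncation is lower semi-continuous, solves the truncated problem and then removes the truncation. This is done by Aussel--Sultana \cite{ausselcoer} for quasi-variational inequalities (QVI) and by Cotrina--Hantoute--Svensson \cite{cotrinaeq} for quasi-equilibrium problems.

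A variational approach to games without objective functions was developed by Bueno--Cotrina--Garc\'ia \cite{bueno} and Sultana--Valecha \cite{SV,SVbanach}. The main existence theorem of \cite{SV}, Theorem 3.4 there, allows non-convex preferences and unbounded constraint maps. The only proof known to us at this level of generality is the original one. It forms an operator from the normal cones to the sets $\co(P_i(x))$, shows that this operator is upper semi-continuous with non-empty values, and shows that the solutions of the associated QVI are equilibria. The QVI is then solved by the truncation scheme just described and an existence theorem of Tan \cite{tan}.

In this work, we prove that theorem under the same hypotheses by one application of Brouwer's theorem to an explicit single-valued map. The simplification comes from working on a product of balls, one for each player, in place of a single ball. On this set the coercivity criterion always provides an inward move for \emph{one} player. Hence only unilateral moves have to be combined, and the constraint maps are never truncated. The complete argument consists of the two elementary propositions of Section \ref{prelim} and the proof of Theorem \ref{main}. Section \ref{further}, which is not needed for that theorem, gives short proofs of the other three theorems in \cite[Section 3]{SV}.

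\section{Preliminaries}\label{prelim}

All norms are Euclidean. We write $B(a,r)$ and $\bar B(a,r)$ for the open and the closed ball, and $\co(C)$ for the convex hull of a set $C$. Let $Y\subseteq\R^m$. A multi-valued map $F:Y\rightrightarrows\R^p$ is \emph{closed} if its graph is closed in $Y\times\R^p$. It is \emph{lower semi-continuous} (l.s.c.) if every open set that meets $F(a)$ also meets $F(x)$ for all $x\in Y$ near $a$. It has \emph{open upper sections} if every value $F(x)$ is an open, possibly empty, subset of $\R^p$.

We use Brouwer's theorem in its usual form: \emph{a continuous map of a non-empty compact convex subset of $\R^n$ into itself has a fixed point.}

The two facts below are known, and we include their proofs. The first is standard (see \cite{rockafellar}), and the second is a form of Zhou's open graph result \cite[Proposition 2]{zhou}.

\begin{proposition}\label{nearest}
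Let $K:Y\rightrightarrows\R^p$ be closed and l.s.c.\ with non-empty convex values, and let $z\in\R^p$. Then the unique point $s(x)$ of $K(x)$ nearest to $z$ depends continuously on $x\in Y$.
\end{proposition}
\begin{proof}
Let $x^k\to x$ in $Y$. Every ball around $s(x)$ meets $K(x^k)$ for large $k$, so $\limsup_k\norm{s(x^k)-z}\le\norm{s(x)-z}$. Thus the sequence $s(x^k)$ is bounded, and its cluster points are no farther from $z$ than $s(x)$ is. They lie in $K(x)$ because $K$ is closed, so they all equal $s(x)$.
\end{proof}

\begin{proposition}\label{simplex}
Let $P:Y\rightrightarrows\R^p$ be l.s.c.\ with open upper sections, and let $z\in P(a)$. Then there is $\varepsilon>0$ such that $B(z,\varepsilon)\subseteq\co(P(x))$ for all $x\in Y$ near $a$.
\end{proposition}
\begin{proof}
Choose affinely independent points $v_0,\dots,v_p\in P(a)$ with barycentre $z$. By Cramer's rule, barycentric coordinates depend continuously on the point and on the vertices. Hence there is $\varepsilon>0$ such that $B(z,\varepsilon)\subseteq\co\{q_0,\dots,q_p\}$ whenever $q_j\in B(v_j,\varepsilon)$ for all $j$. For $x$ near $a$, the set $P(x)$ meets each of these $p+1$ balls.
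\end{proof}

\section{Generalized Nash Games with Non-ordered Preferences and Unbounded Constraint Maps}\label{games}

We recall the model of Shafer--Sonnenschein \cite{shafer} in the notation of \cite{SV}. Player $i\in\Lambda$ has a choice set $X_i\subseteq\R^{n_i}$, and $X=\prod_{i\in\Lambda}X_i\subseteq\R^n$. He also has a constraint map $K_i:X\rightrightarrows X_i$ and a preference map $P_i:X\rightrightarrows X_i$, both regarded as maps into $\R^{n_i}$. Put $K(x)=\prod_{i\in\Lambda}K_i(x)$. An \emph{equilibrium} of the game $\Gamma=(X_i,K_i,P_i)_{i\in\Lambda}$ is a point $\tilde x\in X$ with
$$\tilde x_i\in K_i(\tilde x)\quad\text{and}\quad K_i(\tilde x)\cap P_i(\tilde x)=\emptyset\qquad\text{for all } i\in\Lambda.$$
The coercivity criterion of \cite{SV} at a point $x\in X$ reads as follows:
\begin{itemize}
\item[$(\mathcal C_x)$] there is $\rho_x>0$ such that, for every $y\in K(x)$ with $\norm y>\rho_x$, some $v\in K(x)$ satisfies $\norm v<\norm y$ and $v_i\in P_i(y)$ for all $i\in\Lambda$.
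\end{itemize}

We can now state and prove the main result.

\begin{theorem}[{Sultana--Valecha \cite[Theorem 3.4]{SV}}]\label{main}
For every $i\in\Lambda$, let
\begin{itemize}
\item[(a)] $X_i$ be non-empty, closed and convex;
\item[(b)] $K_i$ be closed and l.s.c.\ with non-empty convex values;
\item[(c)] $P_i$ be l.s.c.\ with open upper sections and $x_i\notin\co(P_i(x))$ for all $x\in X$.
\end{itemize}
Assume that $(\mathcal C_x)$ holds at every $x\in X$, and that some $\rho>\sup_{x\in X}\rho_x$ satisfies $K(x)\cap\bar B(0,\rho)\ne\emptyset$ for all $x\in X$. Then $\Gamma$ has an equilibrium.
\end{theorem}

\begin{proof}
Fix $r>\rho$. The set $D=\{x\in X\,|\,\norm{x_i}\le r\text{ for all }i\in\Lambda\}$ is non-empty, compact and convex. Suppose that it contains no equilibrium. Put
$$
Q_i(x)=\begin{cases}
K_i(x), & \text{if } x_i\notin K_i(x),\\
K_i(x)\cap\co(P_i(x)), & \text{if } x_i\in K_i(x).
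\end{cases}
$$
In both cases,
\begin{equation}\label{Q}
Q_i(x)\text{ is convex and }x_i\notin Q_i(x).
\end{equation}

\emph{Step 1: at each point some player can move.} For every $a\in D$ there are $i\in\Lambda$ and $z\in K_i(a)$ such that
\begin{equation}\label{move}
\min\{\norm{a_i},\norm z\}<r,\qquad\text{and either } a_i\notin K_i(a)\text{ or }z\in P_i(a).
\end{equation}
Indeed, there are three cases.
\begin{itemize}
\item If $a_i\notin K_i(a)$ for some $i$, take $z\in K_i(a)$ with $\norm z\le\rho$.
\item If $a\in K(a)$ and $\max_j\norm{a_j}<r$, take any $i$ and $z$ with $z\in K_i(a)\cap P_i(a)$. They exist because $a$ is not an equilibrium.
\item If $a\in K(a)$ and $\max_j\norm{a_j}=r$, then $(\mathcal C_a)$ applies to $y=a$. It gives $v$ with $\norm v<\norm a$ and $v_j\in K_j(a)\cap P_j(a)$ for all $j$. Some $i$ must satisfy $\norm{v_i}<\norm{a_i}\le r$, and we take $z=v_i$.
\end{itemize}

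\emph{Step 2: the move persists nearby.} By (\ref{move}), there is $t\in(0,1)$ with $\norm{(1-t)a_i+tz}<r$. Let $s(x)$ be the point of $K_i(x)$ nearest to $z$. Then $s(a)=z$, and $s$ is continuous by Proposition \ref{nearest}. We claim that for some $\delta>0$ and all $x\in D\cap B(a,\delta)$,
\begin{equation}\label{local}
g(x):=\big(x_{-i},\,(1-t)x_i+t\,s(x)\big)\in D\qquad\text{and}\qquad s(x)\in Q_i(x).
\end{equation}
The first relation follows from the choice of $t$, the continuity of $s$ and the convexity of $X_i$. For the second, if $a_i\notin K_i(a)$, then $x_i\notin K_i(x)$ near $a$ because $K_i$ is closed. Otherwise $z\in P_i(a)$, and then $s(x)\in\co(P_i(x))$ near $a$ by Proposition \ref{simplex}.

\emph{Step 3: average the moves.} Finitely many of these balls $B(a^k,\delta_k)$ cover $D$. Let $i_k,t_k,s_k,g_k$ be the corresponding data, and define on $D$
\begin{equation}\label{average}
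w_k(x)=\max\{0,\ \delta_k-\norm{x-a^k}\},\qquad
G(x)=\frac{\sum_k w_k(x)\,g_k(x)}{\sum_k w_k(x)}.
\end{equation}
The map $G$ is continuous, and it sends $D$ into $D$ by (\ref{local}). By Brouwer's theorem it has a fixed point $\tilde x$. Choose $l$ with $w_l(\tilde x)>0$ and put $i=i_l$. The component of $G(\tilde x)=\tilde x$ belonging to player $i$ gives
$$\sum_{k:\,i_k=i}w_k(\tilde x)\,t_k\,\big(s_k(\tilde x)-\tilde x_i\big)=0.$$
Thus $\tilde x_i$ is a convex combination of the points $s_k(\tilde x)$ with $i_k=i$ and $w_k(\tilde x)>0$. These points lie in $Q_i(\tilde x)$ by (\ref{local}), which contradicts (\ref{Q}).
\end{proof}

\begin{remark}
Several ingredients of the proof are classical. Averaging local choices and applying Brouwer's theorem is Browder's method \cite{browder}, and local deviations are combined in a similar way by He--Yannelis \cite{he}. Maps that switch between feasible and preferred strategies, as $Q_i$ does, go back to \cite{gale,borglin} and are used with Michael's theorem in \cite{castellani,cotrinaeq}. Moving only part of the way towards a preferred point is the idea behind the augmented preferences of \cite{gale}. What we add is the reduction to a single player in Step 1, and its combination with short nearest-point steps, which treats feasibility, optimality and unboundedness at once.
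\end{remark}

\begin{remark}\label{weaker}
The same proof gives somewhat more than Theorem \ref{main}.
\begin{itemize}
\item[(i)] The assumptions on $(\mathcal C_x)$ and $\rho$ serve only to obtain $D\neq\emptyset$ and Step 1. It is therefore enough to have one $r>0$ with $D\ne\emptyset$ such that, for each $a\in D$, every $K_i(a)$ meets $B(0,r)$, and \emph{some} $K_i(a)\cap P_i(a)$ meets $B(0,r)$ if $a\in K(a)$ and $\max_j\norm{a_j}=r$. This condition is strictly weaker. For $N=2$, $X_i=K_i(x)=\R$ and $P_i(x)=(-|x_i|,|x_i|)$ it holds with $r=1$, whereas $(\mathcal C_x)$ fails because $P_2(y_1,0)=\emptyset$.
\item[(ii)] The lower semi-continuity and the open upper sections of $P_i$ serve only to give $s(x)\in\co(P_i(x))$ near $a$ in Step 2. This is immediate if, instead, the graph of $P_i$ is open relative to $X\times X_i$. The theorem thus holds under that assumption too. For compact $X_i$ we recover the theorem of Shafer--Sonnenschein \cite{shafer}.
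\end{itemize}
\end{remark}

In hypothesis (c), the sets $P_i(x)$ are open in $\R^{n_i}$. This is also how openness is used in the proof of \cite[Proposition 2.2]{SV}. The next example shows that the theorem would be false if they were only open relative to $X_i$. It exploits the boundary effect seen in \cite[Example 3.2]{castellani}.

\begin{example}
Take one player with $X=[0,1]^2$ and $K(x)=[0,1]\times\{0\}$, and write $x=(x',x'')$. Let $A(x')=(\frac12,1]$ for $x'\le\frac12$ and $A(x')=[0,\frac12)$ for $x'>\frac12$. Put $P_0(x)=\{y\in X\,|\,y''>x''\}$ and
$$
P(x)=\begin{cases}
P_0(x), & \text{if } x''>0,\\
P_0(x)\cup\big(A(x')\times\{0\}\big), & \text{if } x''=0.
\end{cases}
$$
Each $P(x)$ is convex, open relative to $X$, and does not contain $x$. The map $P$ is l.s.c., since $P_0$ is l.s.c.\ and $P_0(x)$ is dense in $P(x)$. The coercivity assumptions hold with $\rho_x=2$ and $\rho=3$. Yet $x\in K(x)$ implies $K(x)\cap P(x)=A(x')\times\{0\}\ne\emptyset$, so there is no equilibrium.
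\end{example}

\section{Jointly Convex GNEP and Variational Inequalities}\label{further}

In this section, we treat Theorems 3.1--3.3 of \cite{SV}. Following Rosen \cite{rosen}, the game is called \emph{jointly convex} if there is a non-empty closed convex set $\mathcal X\subseteq X$ such that
$$K_i(x)=\{z_i\in X_i\,|\,(x_{-i},z_i)\in\mathcal X\}\qquad\text{for all }i\in\Lambda.$$
These maps need not be l.s.c., so Theorem \ref{main} does not apply. The averaging argument still works, now with fixed targets in place of nearest points.

\begin{theorem}[{\cite[Theorem 3.2]{SV}}]
Let $\Gamma$ be jointly convex, and let each $P_i$ satisfy hypothesis (c) of Theorem \ref{main}. Assume there is $\rho>0$ such that, for every $x\in\mathcal X$ with $\norm x>\rho$, some $z\in\mathcal X$ satisfies $\norm z<\norm x$ and $z_i\in P_i(x)$ for all $i\in\Lambda$. Then $\Gamma$ has an equilibrium.
\end{theorem}
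\begin{proof}
Take $r>\rho$ so large that $D=\mathcal X\cap\bar B(0,r)$ is non-empty, and suppose that $D$ contains no equilibrium. Let $a\in D$. If $\norm a<r$, choose $i$ and $z_i\in K_i(a)\cap P_i(a)$, and put $z=(a_{-i},z_i)$ and $I=\{i\}$. If $\norm a=r$, take $z$ from the hypothesis and put $I=\Lambda$. In both cases $z\in\mathcal X$, and $\norm{(1-t)a+tz}<r$ for some $t\in(0,1)$. By Proposition \ref{simplex}, there are $\varepsilon>0$ and $0<\delta<\varepsilon/N$ such that every $x\in D\cap B(a,\delta)$ satisfies
$$g(x):=(1-t)x+tz\in D\qquad\text{and}\qquad B(z_i,\varepsilon)\subseteq\co(P_i(x))\ \text{ for } i\in I.$$
Cover $D$ by finitely many of these balls, index their data by $k$, and define $G$ by (\ref{average}). A fixed point $\tilde x$ of $G$ satisfies
\begin{equation}\label{zero}
\sum_k w_k(\tilde x)\,t_k\,(z^k-\tilde x)=0.
\end{equation}
Since $\tilde x_i\notin\co(P_i(\tilde x))$, separation gives unit vectors $e_i$ with $\langle e_i,y-\tilde x_i\rangle\ge0$ for all $y\in\co(P_i(\tilde x))$. Put $e=(e_i)_{i\in\Lambda}$, and let $w_k(\tilde x)>0$. Then $\langle e_i,z^k_i-\tilde x_i\rangle$ is at least $\varepsilon_k$ for $i\in I_k$. It is at least $-\delta_k$ for $i\notin I_k$, since then $z_i^k=a_i^k$. Hence $\langle e,z^k-\tilde x\rangle\ge\varepsilon_k-N\delta_k>0$, which contradicts (\ref{zero}).
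\end{proof}

Finally, we turn to the variational reformulation, which was not used above. The operator of \cite{SV} is $T(x)=\prod_{i\in\Lambda}\co(E_i(x))$, where
$$E_i(x)=\{e\in\R^{n_i}\,|\,\norm e=1\text{ and }\langle e,y-x_i\rangle\le0\text{ for all }y\in\co(P_i(x))\}.$$
The argument given there becomes shorter if one proves a strict inequality before taking convex hulls.

\begin{theorem}[{\cite[Theorems 3.1 and 3.3]{SV}}]
Let each $P_i$ have open upper sections and let $\tilde x\in X$. Put $C=K(\tilde x)$, or $C=\mathcal X$ in the jointly convex case. If $\tilde x\in C$ and some $x^*\in T(\tilde x)$ satisfies $\langle x^*,y-\tilde x\rangle\ge0$ for all $y\in C$, then $\tilde x$ is an equilibrium of $\Gamma$.
\end{theorem}
\begin{proof}
Since $\tilde x\in C$, we have $\tilde x_i\in K_i(\tilde x)$ for all $i$. Let $z\in P_i(\tilde x)$, and take $\varepsilon>0$ with $\bar B(z,\varepsilon)\subseteq P_i(\tilde x)$. For $e\in E_i(\tilde x)$, the choice $y=z+\varepsilon e$ gives $\langle e,z-\tilde x_i\rangle\le-\varepsilon$. Taking convex combinations, we get $\langle x_i^*,z-\tilde x_i\rangle<0$. Hence $(\tilde x_{-i},z)\notin C$, that is, $z\notin K_i(\tilde x)$.
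\end{proof}

\end{document}
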